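# Exact Segmentation and Calling of Noisy Profiles with Given Levels in Near-Linear Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Programming (DP) finds the best partition of $N$ observations into $K$ segments, each called among $P$ given levels, in $\mathcal O(KPN)$ operations. This is linear only when $K$ is bounded. We remove the factor $K$ for noisy data. For $P\ge3$ we give a deterministic algorithm that returns an exact optimum for real-valued costs, jointly over any number of profiles, under any constraint or penalty on the total number of segments. Its parallel depth is polylogarithmic. Suppose that the data are a bounded signal plus Gaussian noise, and that the model parameters are fixed in advance. Then the expected work is $N$ times a polylogarithmic factor, with a constant that depends on the parameters and on the amplitude of the signal but not on $K$. The signal is otherwise arbitrary and need not be piecewise constant. We also show that the same bound without noise, even for three levels, would imply a major advance on min-plus convolution.

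**Keywords:** DNA copy number · Dynamic Programming · Joint segmentation · Smoothed analysis · Parallel computing

## 1 Introduction

The analysis of a copy-number profile consists in locating its change-points and in calling each segment as deleted, normal or amplified. Local procedures such as Circular Binary Segmentation [13] place change-points greedily. Methods based on DP optimize a likelihood globally, and they can perform segmentation and calling together, for one profile [15] or for a population [14]. Rigaill, Miele and Picard [16] made this approach practical. They replaced the mixture cost by a classification cost, and minimized it in $\mathcal O(KPn)$ operations for a profile of length $n$ with $K$ segments and $P$ levels. For $I$ profiles they run this algorithm on each profile, up to a cap of $K_{\max}$ segments. A sequential DP of cost $\mathcal O(I^3K_{\max}^2)$ then shares the segments among the profiles. Two obstacles remain. The cost becomes quadratic when the number of segments is proportional to the length, and the sequential step limits the parallel speedup.

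The factor $K$ also appears in the $k$-segment decoding of Hidden Markov Models, which takes $\mathcal O(KP^2N)$ operations for $N$ observations [18]. It is known to be avoidable for two classes [8]. It is also avoidable for a penalty linear in $K$, since the problem is then Viterbi decoding, which parallelizes well [10]. But the optimal cost is not convex in $K$, so linear penalties reach only some values of $K$. For three or more levels and real costs, we know of no earlier exact method that is near-linear for every $K$, in the worst case or in expectation.

We show that measurement noise, which the model assumes anyway, removes both obstacles. Our algorithm always returns an exact optimum and has polylogarithmic depth. For a fixed number of well-separated levels, chosen independently of the data, and a bounded signal-to-noise ratio, its expected work is near-linear in the total number of observations. This holds for every constraint or penalty on $K$, with no cap per profile and no assumption that the model fits the data. The result is theoretical: the logarithmic factors are large and we report no implementation.

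The proof balances two effects. We show that the problem can be solved within an additive error $\varepsilon$ at a cost proportional to $1/\varepsilon$ per undecided position. We also show that noise leaves only a fraction $\mathcal O(\varepsilon)$ of the positions undecided at that precision. We therefore halve $\varepsilon$ repeatedly and freeze the positions that have been decided. Every round has near-linear expected cost.

Several ingredients come from earlier work. The noise model is that of smoothed analysis [17], and our bound on undecided positions is the isolation argument of [12] and of Beier and Vöcking [5]. Using isolation only once, as in the rounding scheme of [5], would require a precision of order $1/N$ on the whole input, and our cost would be quadratic. Freezing variables is classical for the knapsack problem [4,6], and so is splicing two Lagrangian paths for segmentation [1]. We convolve near-convex arrays by covering them with almost linear pieces and computing sumsets, as Bringmann and Cassis [7] do for integer arrays. For real arrays we need a version with a relative error that does not accumulate along a tree, in the spirit of [3].

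## 2 Dynamic Programming for Segmentation and Calling

We place $I$ profiles end to end and write $Y_1,\dots,Y_N$ for the observations, with $N\ge2$. A *labelling* $x$ gives each position $t$ a state $x_t\in\{1,\dots,P\}$, where $P\ge3$. A change-point is a pair of consecutive positions of one profile that have different states. The number of change-points, or *count*, is $k(x)\in[\![0,N-I]\!]$, so that $x$ has $K=I+k(x)$ segments. We consider costs of the form

$$C(x)=\sum_{t=1}^N e_t(x_{t-1},x_t),\qquad e_t(p,q)=a_t(p,q)-\theta_qY_t, \tag{1}$$

where the $a_t(p,q)$ and $\theta_q$ are real numbers and $a_1(p,q)$ does not depend on $p$. The problem is to minimize

$$V(x)=C(x)+\mathrm{pen}(k(x)),$$

where $\mathrm{pen}:[\![0,N-I]\!]\to\mathbb R\cup\{+\infty\}$ is any function that is not identically infinite. We write $V^*$ for the minimum. Suitable penalties impose exactly $K$ segments, at most $K$ segments, or any prior distribution on $K$.

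In the classification cost of [16], a segment $r$ with level $\mu_p$ and proportion $\pi_p$ costs

$$\sum_{t\in r}\frac{(Y_t-b_t-\mu_p)^2}{2\sigma^2}-\log\pi_p, \tag{2}$$

where $b_t$ is a given bias such as the wave effect. Up to terms that do not depend on $x$, this is (1) with $\theta_q=\mu_q/\sigma^2$ and $a_t(p,q)=(\mu_q^2+2\mu_qb_t)/2\sigma^2$, plus $-\log\pi_q$ when a segment starts at $t$. In [16] two adjacent segments may share a level. Merging them never raises the cost, so the optimum over at most $K$ segments is the same under both conventions. Form (1) also covers Hidden Markov Models with positive initial and transition probabilities and with emissions in a one-parameter exponential family.

We count arithmetic operations and comparisons on real numbers at unit cost. The *work* is the total number of operations, and the *depth* is the parallel time in the PRAM model. We use standard routines of near-linear work and polylogarithmic depth: sorting, prefix sums, pointer doubling, planar convex hulls, and exact multiplication of integer polynomials by the Fast Fourier Transform (FFT) [11]. The notation $\widetilde{\mathcal O}$ hides a fixed power of $\log(NP)$, and of the logarithms of the precision parameters where these appear.

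### 2.1 Statement of the Main Result

Define the largest local range of the costs,

$$W=\max_t\Big(\max_{p,q}e_t(p,q)-\min_{p,q}e_t(p,q)\Big).$$

We call $(a_t)$, $(\theta_q)$ and $\mathrm{pen}$ the *parameters*. The bound on the expected work uses three assumptions, with positive constants $\delta$, $\phi$ and $\overline W$.

- **(H1)** $|\theta_p-\theta_q|\ge\delta$ for all $p\ne q$.
- **(H2)** For every $t$, conditionally on the parameters and on the other observations, $Y_t$ has a density bounded by $\phi$.
- **(H3)** $\mathbb P(W>\overline W)\le1/N$.

The observations may be dependent. The parameters may be random, for instance estimated on an independent panel. We set $\Gamma=\overline W\phi/\delta$.

**Theorem 1.** *There is a deterministic algorithm that returns an exact minimizer of $V$ on every input, with depth polylogarithmic in $NP$ and work $\widetilde{\mathcal O}(P^3N^2)$. Under (H1)–(H3) its expected work is*

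$$\widetilde{\mathcal O}\big(P^3(1+P\Gamma)\,N\big),$$

*uniformly in $I$ and in the penalty. The algorithm does not need to know $\delta$, $\phi$ or $\overline W$.*

**Corollary 2.** *Consider the cost (2) with nonrandom parameters and penalty. Assume that $|\mu_p|\le R$, that $|\mu_p-\mu_q|\ge D>0$ for $p\ne q$, and that $\pi_p\ge\pi_{\min}>0$. Let $Y_t=b_t+f_t+\sigma\xi_t$, where the $\xi_t$ are independent standard Gaussian variables and $(f_t)$ is any fixed sequence with $|f_t|\le R$. Then Theorem 1 applies with*

$$\Gamma=\mathcal O\Big(\frac RD\Big(\frac R\sigma+\sqrt{\log N}\Big)+\frac\sigma D\log\frac1{\pi_{\min}}\Big).$$

*For fixed $P,R,D,\sigma$ and $\pi_{\min}$, the expected work is therefore $\widetilde{\mathcal O}(N)$ for every $K$.*

*Proof.* Take $\delta=D/\sigma^2$ and $\phi=1/(\sigma\sqrt{2\pi})$. The range of $e_t$ is at most $5R^2/2\sigma^2+2R|\xi_t|/\sigma+\log(1/\pi_{\min})$. Moreover $\max_t|\xi_t|\le2\sqrt{\log2N}$ except with probability at most $1/(2N)$. This gives $\overline W$. ∎

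Sections 2.2 to 3 are deterministic, and we adopt the following conventions there. If $W=0$, all labellings have the same cost and the problem is trivial, so we assume $W>0$. We subtract a constant from each $e_t$ so that its values lie in $[0,W]$. We add two positions $0$ and $N+1$, both in state 1, and set $e_{N+1}=0$. *Edge* $t$ joins positions $t-1$ and $t$. It contributes $e_t$ to the cost and 0 or 1 to the count.

### 2.2 A Bound on the Non-convexity of the Cost

For $\lambda\in\mathbb R$, define the *gap* of a labelling by

$$\rho^\lambda(x)=C(x)+\lambda k(x)-\min_{x'}\{C(x')+\lambda k(x')\}\ \ge0 .$$

**Lemma 3.** *Let $x$ minimize $C$ among the labellings of count $k$. There is a $\lambda$ with $|\lambda|\le NW$ such that $\rho^\lambda(x)\le4W+3|\lambda|$.*

*Proof.* If $N=I$, every count is 0 and we take $\lambda=0$. Otherwise consider the lower convex envelope of the points $(k(x'),C(x'))$. Choose one of its sides whose endpoints have abscissas $k_1\le k\le k_2$, with $k_1<k_2$, and let $-\lambda$ be its slope. Costs lie in $[0,NW]$, so $|\lambda|\le NW$. The endpoints are attained by labellings $x^1$ and $x^2$ of gap zero.

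For $0\le t\le N$, let $z^t$ follow $x^2$ up to position $t$ and $x^1$ afterwards. Let $\bar z^t$ follow $x^1$ and then $x^2$. On every edge except $t+1$, these two labellings together pay the same as $x^1$ and $x^2$ together. Hence $\rho^\lambda(z^t)+\rho^\lambda(\bar z^t)\le2(W+|\lambda|)$, and so $\rho^\lambda(z^t)\le2(W+|\lambda|)$.

We have $z^0=x^1$ and $z^N=x^2$. Consecutive $z^t$ differ in at most one position, so their counts differ by at most 2. The first $z^t$ of count at least $k-1$ therefore has count $k-1$ or $k$.

If its count is $k-1$, which is less than $N-I$, then one of its segments has at least two positions. Give the last position of that segment a state different from its own and from that of the next position. This is possible because $P\ge3$. The count increases by exactly one, and the gap increases by at most $2W+|\lambda|$.

In both cases we have a labelling of count $k$ and gap at most $4W+3|\lambda|$. The gap of $x$ is no larger. ∎

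### 2.3 Convolution with an Error Relative to the Convex Envelope

Let $u$ and $v$ be arrays with values in $\mathbb R\cup\{+\infty\}$, indexed by integer intervals of total length $n$. We assume that each has a finite entry, the other case being trivial. Their min-plus convolution is

$$(u\oplus v)(k)=\min_{i+j=k}\{u(i)+v(j)\}.$$

Let $\check u$, $\check v$ and $E$ be the lower convex envelopes of $u$, $v$ and $u\oplus v$. The convex hull of a sumset is the sum of the convex hulls, so $E$ is obtained by merging the slopes of $\check u$ and $\check v$.

A *tile* consists of two integer intervals $A,B$ and two affine functions $\ell_u,\ell_v$ of equal slope such that $u'=u-\ell_u\ge0$ and $v'=v-\ell_v\ge0$. Writing $\ell(i+j)=\ell_u(i)+\ell_v(j)$, we have

$$u(i)+v(j)=\ell(i+j)+u'(i)+v'(j).$$

The following covering is a variant of the one in [7].

**Lemma 4.** *Given $\Theta>0$, one can compute tiles of total length $\sum(|A|+|B|)=\mathcal O(n\log n)$, with $\widetilde{\mathcal O}(n)$ work and polylogarithmic depth, that have the following property. Every pair $(i,j)$ of finite entries with $u(i)+v(j)\le E(i+j)+\Theta$ lies in $A\times B$ for some tile in which $u'(i)\le 2\Theta$ and $v'(j)\le2\Theta$.*

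*Proof.* Fix a supporting line of $E$ at each integer of its domain, and let $q_0$ be the first of these integers. Given $q_a$, let $\ell_a$ be the line at $q_a$ and $s_a$ its slope. Let $q_{a+1}$ be the first integer after $q_a$ at which $E-\ell_a>\Theta$, and stop if there is none. The successor of every possible starting point is found by binary search, and the sequence $(q_a)$ is then found by pointer doubling.

For tile $a$, let $\ell_u$ and $\ell_v$ be the supporting lines of slope $s_a$ of $\check u$ and $\check v$. Then $\ell=\ell_a$. Set

$$A_a=\{i:\check u(i)-\ell_u(i)\le2\Theta\},\qquad B_a=\{j:\check v(j)-\ell_v(j)\le2\Theta\}.$$

These intervals are also found by binary search. Take a pair as in the statement, and let $a$ be the last index with $q_a\le i+j$. Then $E(i+j)\le\ell_a(i+j)+\Theta$, so $u'(i)+v'(j)\le2\Theta$. The covering property follows, since $\check u\le u$ and $\check v\le v$.

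It remains to bound the total length. Let $S_a$ be the set of integers at which $E-\ell_a\le2\Theta$. If $v'(j_0)=0$, then $A_a+j_0\subseteq S_a$. Thus $|A_a|\le|S_a|$, and likewise $|B_a|\le|S_a|$. It is therefore enough to show that each integer $k$ lies in $\mathcal O(\log n)$ of the sets $S_a$.

Let $b$ be the last index with $q_b\le k$, and put $d_a=E(k)-\ell_a(k)\ge0$. The function $\ell_{a+1}-\ell_a$ is at most 0 at $q_a$ and exceeds $\Theta$ at $q_{a+1}$. Its slope therefore exceeds $\Theta/(q_{a+1}-q_a)$. For $a<b$ this gives $d_a>d_{a+1}+\Theta$, so at most one such index has $d_a\le2\Theta$. For $a>b$ it gives

$$d_{a+1}-d_a>\Theta\,\frac{q_a-k}{q_{a+1}-q_a}>0 .$$

Each of these steps either increases $d_a$ by more than $\Theta$ or more than doubles $q_a-k\ge1$. Hence $d_a$ exceeds $2\Theta$ after $\mathcal O(\log n)$ steps, and it stays above this value. ∎

**Lemma 5.** *Let $L\ge1$ be an integer and $0<\tau\le\Theta$. Each of the following tasks takes $\widetilde{\mathcal O}(nL)$ work and polylogarithmic depth, where the logarithms may involve $L$ and $\Theta/\tau$.*

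*(a) Compute an array $w\ge u\oplus v$ such that, whenever $(u\oplus v)(k)$ is finite and at most $E(k)+\Theta$,*

$$w(k)\le(u\oplus v)(k)+\frac{(u\oplus v)(k)-E(k)}{L}+\tau .$$

*(b) Given thresholds $z(k)\in\mathbb R\cup\{-\infty\}$, select entries of $u$ and $v$ with two guarantees. Both $i$ and $j$ are selected whenever $u(i)+v(j)\le z(i+j)$ and $u(i)+v(j)\le E(i+j)+\Theta$. Every selected entry belongs to a pair with $u(i)+v(j)\le z(i+j)+\Theta/L$.*

*Proof.* (a) Use the scales $\Theta'=\Theta,\Theta/2,\dots$, down to the first one that is at most $\tau$. At each scale apply Lemma 4 and put $g=\Theta'/4L$. On each tile form the set

$$\mathcal A=\{(i,\lceil u'(i)/g\rceil):i\in A,\ u'(i)\le2\Theta'\},$$

and define $\mathcal B$ likewise from $v'$. The second coordinates lie in $[\![0,8L]\!]$. The sumset $\mathcal A+\mathcal B$ is therefore given by one product of polynomials of degree $\mathcal O((|A|+|B|)L)$, which we compute by FFT.

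Each point $(k,y)$ of a sumset gives a candidate $\ell(k)+gy\ge(u\oplus v)(k)$. Let $w(k)$ be the least candidate, or $+\infty$ if there is none. Suppose that $d=(u\oplus v)(k)-E(k)\le\Theta$, and take the smallest scale $\Theta'\ge d$. An optimal pair lies in one of its tiles, so $w(k)$ exceeds $(u\oplus v)(k)$ by at most $2g=\Theta'/2L$. Either $\Theta'<2d$ or $\Theta'\le\tau$, which proves (a).

(b) Use the single scale $\Theta$, with $g=\Theta/4L$, and round down instead of up in $\mathcal A$ and $\mathcal B$. On each tile let

$$\mathcal C=\{(k,y):k\in A+B,\ y\in[\![0,16L]\!],\ \ell(k)+gy\le z(k)\}.$$

Select $i$ if its point belongs to $\mathcal C-\mathcal B$, and select $j$ if its point belongs to $\mathcal C-\mathcal A$. These difference sets are computed by FFT. Rounding lowers the value of a pair by an amount between 0 and $2g\le\Theta/L$, which gives both guarantees. ∎

### 2.4 Approximate Dynamic Programming on a Tree

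A *restriction* consists of a set $U\subseteq[\![1,N]\!]$ of *free* positions and a prescribed state at every other position. A labelling that respects it is *admissible*. Fix a restriction and a precision $0<\varepsilon\le W$.

Arrange the edges $1,\dots,N+1$ as the leaves of a balanced binary tree of height $h=\lceil\log_2(N+1)\rceil$. A node $J$ covers $|J|$ consecutive edges, and its two children share one position. Let $m_J$ be the number of free positions strictly inside $J$. Over the nodes of a given depth, $\sum m_J\le|U|$.

An *item* $\alpha$ is a node $J$ together with admissible states at its two end positions. Let $X_\alpha$ be the set of admissible labellings of $J$ with these end states. Their cost and count are summed over the edges of $J$. Two of them differ on at most $2m_J$ edges, so

$$|C(x)-C(x')|\le2Wm_J,\qquad|k(x)-k(x')|\le2m_J\qquad(x,x'\in X_\alpha). \tag{3}$$

A *split* $(\beta,\gamma)$ of $\alpha$ is the pair of child items obtained by choosing an admissible state at the shared position. A node has at most $P^2$ items, and an item has at most $P$ splits. The root has a single item.

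Let $\rho_\alpha^\lambda$ be the gap defined with the minimum taken over $X_\alpha$. Suppose that $x\in X_\alpha$ splits into $x'\in X_\beta$ and $x''\in X_\gamma$. The minimum for $\alpha$ is at most the sum of the minima for $\beta$ and $\gamma$, so

$$\rho^\lambda_\beta(x')+\rho^\lambda_\gamma(x'')\le\rho^\lambda_\alpha(x). \tag{4}$$

We sort the multipliers $\lambda$ into $2(h+1)$ *classes*, indexed by a sign and an integer $s\in[\![0,h]\!]$. The positive classes are $[0,W]$ for $s=0$ and $(2^{s-1}W,2^sW]$ for $s\ge1$. The negative classes are their reflections. In a given class we set

$$\Delta=7\cdot2^sW,\qquad\Theta=3\Delta,\qquad L=\lceil4h\Delta/\varepsilon\rceil,\qquad\tau=\varepsilon/6N .$$

We call $x\in X_\alpha$ *good* if $\rho^\lambda_\alpha(x)\le\Delta$ for some $\lambda$ in the class. By (4), the parts of a good labelling are good.

A restriction can only decrease the gap of an admissible labelling. Lemma 3 therefore has the following consequence.

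> **(G)** An admissible labelling that minimizes $C$ among all labellings of its count is good at the root in at least one class.

Good labellings have few possible counts. Let $k^-_\alpha$ and $k^+_\alpha$ be the least and greatest counts in $X_\alpha$. These are computed from the leaves upwards by minimizing or maximizing over splits. Define the *window* $Q_\alpha$ as the set of integers $k$ such that

$$0\le k-k^-_\alpha\le4m_J2^{-s}+14\ \ \text{(positive class)},\qquad0\le k^+_\alpha-k\le4m_J2^{-s}+14\ \ \text{(negative class)}.$$

The window contains the count of every good $x$. For $s=0$ this follows from (3). For $s\ge1$ and $\lambda>0$, compare $x$ with a labelling of count $k^-_\alpha$. By (3) we get $\lambda(k(x)-k_\alpha^-)\le\Delta+2Wm_J$, and we divide by $\lambda>2^{s-1}W$. The case $\lambda<0$ is symmetric.

---

**Algorithm 1.** Approximate tables for one class

**Input:** a restriction, a precision $\varepsilon$, a class
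**Output:** a table $T_\alpha$ on $Q_\alpha$ for every item $\alpha$

1. For each leaf item, enter the cost of its only labelling at its count, and $+\infty$ elsewhere.
2. For each internal node $J$, from the leaves upwards, and for all its items $\alpha$ in parallel:
   - For each split $(\beta,\gamma)$, compute $T_\beta\oplus T_\gamma$ exactly if $m_J\le2^s$, and approximate it by Lemma 5(a) otherwise.
   - Let $T_\alpha$ be the entrywise minimum of these arrays, restricted to $Q_\alpha$.

---

**Theorem 6.** *Algorithm 1 uses $\widetilde{\mathcal O}(P^3(N+|U|W/\varepsilon))$ work and polylogarithmic depth. Its tables satisfy:*

*(i) if $T_\alpha(k)$ is finite, some labelling in $X_\alpha$ has count $k$ and cost at most $T_\alpha(k)$;*

*(ii) if $x\in X_\alpha$ is good, then $T_\alpha(k(x))\le C(x)+\varepsilon$;*

*(iii) if $x\in X_\alpha$ is good and splits into $x'\in X_\beta$ and $x''\in X_\gamma$, then $T_\beta(k(x'))+T_\gamma(k(x''))\le E(k(x))+\Theta$, where $E$ is the lower convex envelope of $T_\beta\oplus T_\gamma$.*

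*Proof.* If $m_J\le2^s$, the windows of the children have at most 19 entries, and a split costs $\mathcal O(1)$. Otherwise they have $\mathcal O(m_J2^{-s})$ entries. Since $L=\mathcal O(h2^sW/\varepsilon)$, a split then costs $\widetilde{\mathcal O}(m_JW/\varepsilon)$. Summing over splits, items and nodes gives the work. The nodes of one depth are processed in parallel, which gives the depth.

Property (i) follows by induction, because every computed array is at least $T_\beta\oplus T_\gamma$.

Fix $\lambda$ in the class and write $\ell_\alpha(k)=\min_{X_\alpha}(C+\lambda k(\cdot))-\lambda k$. Then $C(x)=\ell_\alpha(k(x))+\rho_\alpha^\lambda(x)$ for all $x\in X_\alpha$. We prove the following by induction. If $J$ has height at most $H\le h$, and $x\in X_\alpha$ has count $k$ and gap $\rho=\rho_\alpha^\lambda(x)\le\Delta$, then

$$T_\alpha(k)-\ell_\alpha(k)\le(1+1/L)^H\big(\rho+(|J|-1)\tau\big). \tag{5}$$

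This is clear at a leaf. At an internal node, let $x$ split into $x'$ and $x''$, with counts $i,j$ and gaps $\rho',\rho''$. Put $F=(1+1/L)^{H-1}$. By (4) the induction hypothesis applies to both parts, and it gives

$$T_\beta(i)+T_\gamma(j)\le C(x)+(F-1)(\rho'+\rho'')+F(|J|-2)\tau .$$

Using $\rho'+\rho''\le\rho$, we obtain

$$T_\beta(i)+T_\gamma(j)-\ell_\alpha(k)\le F\big(\rho+(|J|-2)\tau\big). \tag{6}$$

By (i) we have $T_\beta\oplus T_\gamma\ge\ell_\alpha$. As $\ell_\alpha$ is affine, it follows that $E\ge\ell_\alpha$. Now $L\ge h$ gives $F\le\exp(1)$, and $N\tau=\varepsilon/6\le\Delta/42$. The right side of (6) is therefore at most $3\Delta=\Theta$. This proves (iii), and it shows that Lemma 5(a) applies at $k$. The computed array $w$ thus satisfies

$$w(k)-\ell_\alpha(k)\le(1+1/L)\big((T_\beta\oplus T_\gamma)(k)-\ell_\alpha(k)\big)+\tau .$$

An exact convolution satisfies the same inequality. Since $k\in Q_\alpha$, combining this with (6) proves (5).

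Finally $(1+1/L)^h\le1+2h/L\le3$. Hence (5) gives $T_\alpha(k)-C(x)\le2h\Delta/L+3N\tau\le\varepsilon$, which is (ii). ∎

Inequality (4) is what prevents the errors of the $N$ convolutions from adding up. Apart from $\tau$, each error is a small fraction of a gap, and the gaps of all the nodes of one depth sum to at most $\Delta$.

## 3 Exact Joint Segmentation by Parallel Pruning

We now use the tables to discard states that no optimal labelling uses. The profiles are already concatenated, so no separate step is needed to share the segments among them.

**Theorem 7.** *Suppose that every minimizer of $V$ is admissible, and let $0<\varepsilon\le W$. With $\widetilde{\mathcal O}(P^3(N+|U|W/\varepsilon))$ work and polylogarithmic depth, one can compute sets of states $Z_1,\dots,Z_N$ such that:*

*(i) every minimizer $x^*$ of $V$ has $x^*_t\in Z_t$ for all $t$;*

*(ii) for every $q\in Z_t$ there is an admissible $x$ with $x_t=q$ and $V(x)\le V^*+5h\varepsilon$.*

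*Proof.* Run Algorithm 1 in every class. Let $\widetilde V$ be the least value of $T_{\mathrm{root}}(k)+\mathrm{pen}(k)$ over all classes and all $k\in[\![0,N-I]\!]$. A minimizer of $V$ minimizes $C$ among the labellings of its count. By (G) and Theorem 6, we therefore have $V^*\le\widetilde V\le V^*+\varepsilon$.

In each class we *mark* table entries from the root downwards. At the root, mark $k$ if $T_{\mathrm{root}}(k)+\mathrm{pen}(k)\le\widetilde V+\varepsilon$. At an internal item $\alpha$, set $z(k)=T_\alpha(k)+2\varepsilon$ on the marked entries and $z(k)=-\infty$ elsewhere. For each split $(\beta,\gamma)$, mark the entries of $T_\beta$ and $T_\gamma$ selected by Lemma 5(b). When $m_J\le2^s$, simply test all pairs against $z$. Only finite entries get marked, and this pass has the same cost bound as Algorithm 1.

Put $q$ in $Z_t$ if, in some class, an item of the leaf $t$ with right end state $q$ has a marked entry.

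(i) Let $x^*$ be a minimizer, and take a class in which it is good. Its root entry is marked, because $T_{\mathrm{root}}(k(x^*))+\mathrm{pen}(k(x^*))\le V^*+\varepsilon\le\widetilde V+\varepsilon$.

Let $x\in X_\alpha$ be the part of $x^*$ on an internal node, and suppose that its entry $k=k(x)$ is marked. No labelling in $X_\alpha$ of count $k$ is cheaper than $x$, since it could replace $x$ inside $x^*$. By Theorem 6(i), we get $C(x)\le T_\alpha(k)$. The two halves of $x$ are good. If their counts are $i$ and $j$, Theorem 6(ii) gives

$$T_\beta(i)+T_\gamma(j)\le C(x)+2\varepsilon\le z(k).$$

Theorem 6(iii) supplies the other condition of Lemma 5(b), so both entries are marked. By induction, every leaf entry of $x^*$ is marked.

(ii) We claim the following for each marked entry $(\alpha,k)$ at depth $d$. There is an admissible labelling of the edges outside its node, compatible with the end states of $\alpha$, whose cost $C_o$ and count $k_o$ satisfy

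$$C_o+T_\alpha(k)+\mathrm{pen}(k+k_o)\le V^*+(2+3d)\varepsilon .$$

At the root this holds because $\widetilde V\le V^*+\varepsilon$. Now let $(\beta,i)$ be marked from a split $(\beta,\gamma)$ of $\alpha$. Since $\Theta/L\le\varepsilon$, there is a $j$ such that $(\alpha,i+j)$ is marked and

$$T_\beta(i)+T_\gamma(j)\le T_\alpha(i+j)+3\varepsilon .$$

Extend the outside labelling of $(\alpha,i+j)$ by the labelling that Theorem 6(i) provides for $(\gamma,j)$. This proves the claim for $(\beta,i)$. The right child is treated in the same way.

At a leaf the table entry is the exact cost of the edge, and $2+3d\le5h$. This proves (ii). ∎

---

**Algorithm 2.** Exact joint segmentation and calling

**Input:** the observations, the parameters and the penalty
**Output:** a minimizer of $V$

1. Compute $W$ and set $U_0=[\![1,N]\!]$.
2. For $r=0,1,\dots,h$:
   - Apply Theorem 7 with free set $U_r$ and $\varepsilon=2^{-r}W$.
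   - Set $U_{r+1}=\{t:|Z_t|\ge2\}$, and prescribe at every other position its only remaining state.
3. Under the final restriction, compute the exact table of every item on $[\![k_\alpha^-,k_\alpha^+]\!]$, from the leaves upwards, by direct min-plus convolution.
4. Minimize the root table plus the penalty, and trace a labelling back down the tree.

---

## 4 Correctness, Expected Cost and the Role of Noise

### 4.1 Proof of the Main Result

For $\eta>0$, call a position *$\eta$-ambiguous* if two labellings with $V\le V^*+\eta$ give it different states. This notion refers to the unrestricted problem and does not depend on the algorithm. The next lemma is the only place where (H1) and (H2) are used. It follows the isolation argument of [5,12].

**Lemma 8.** *Under (H1) and (H2), for any fixed $\eta>0$, the expected number of $\eta$-ambiguous positions is at most $2PN\phi\eta/\delta$.*

*Proof.* We use the costs in their original form (1), since subtracting constants does not affect ambiguity. Fix $t$, and condition on the parameters and on the other observations. As a function of $y=Y_t$, the least value of $V$ among labellings with $x_t=q$ is $M_q(y)=c_q-\theta_qy$, where $c_q$ does not depend on $y$. Each $c_q$ is finite, because permuting the states preserves the count. The lower envelope of these $P$ lines has at most $P-1$ breakpoints.

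Suppose that $t$ is $\eta$-ambiguous at $y$, and let $p$ attain the envelope there. Then some $q\ne p$ has $0\le M_q(y)-M_p(y)\le\eta$. By (H1) these two lines cross within distance $\eta/\delta$ of $y$, and beyond the crossing $p$ does not attain the envelope. Hence $y$ lies within $\eta/\delta$ of a breakpoint.

The set of such $y$ has length at most $2(P-1)\eta/\delta$. We multiply by $\phi$ and sum over $t$. ∎

*Proof of Theorem 1.* By Theorem 7(i) and induction on $r$, every minimizer of $V$ remains admissible throughout Algorithm 2. Steps 3 and 4 solve the restricted problem exactly, so the output is optimal on every input.

Round $r$ costs $\widetilde{\mathcal O}(P^3(N+2^r|U_r|))$. By (3), an exact table has at most $2m_J+1$ entries. Steps 3 and 4 therefore cost $\mathcal O(P^3\sum_J(m_J+1)^2)$, which is $\widetilde{\mathcal O}(P^3(N+|U_{h+1}|^2))$. The total work is

$$\widetilde{\mathcal O}\Big(P^3\Big(N+\sum_{r=0}^h2^r|U_r|+|U_{h+1}|^2\Big)\Big). \tag{7}$$

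Since $N\le2^h\le2(N+1)$, all the precision parameters are polynomial in $N$, and (7) is always $\widetilde{\mathcal O}(P^3N^2)$. Each of the $h+1$ rounds has polylogarithmic depth, and so do steps 3 and 4.

Now assume (H1)–(H3), and let $\Omega$ be the event $W\le\overline W$. Its complement has probability at most $1/N$, so it contributes $\widetilde{\mathcal O}(P^3N)$ to the expected work.

On $\Omega$, Theorem 7(ii) shows that every position of $U_{r+1}$ is $\eta_r$-ambiguous for the nonrandom value $\eta_r=5h2^{-r}\overline W$. Lemma 8 gives

$$\mathbb E\big[|U_{r+1}|\,\mathbf 1_\Omega\big]\le10\,hP\Gamma N\,2^{-r}\qquad(0\le r\le h).$$

Each term of the sum in (7) with $r\ge1$ therefore has expectation at most $20hP\Gamma N$ on $\Omega$, and the term $r=0$ equals $N$. Finally $|U_{h+1}|^2\le N|U_{h+1}|$ and $N2^{-h}\le1$, so the last term has expectation at most $10hP\Gamma N$ on $\Omega$. ∎

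### 4.2 Why Noise Is Needed

The bound of Theorem 1 deteriorates as the noise vanishes. The following reduction explains this, using only three profiles and the three levels deleted, normal and amplified.

**Theorem 9.** *Let $g^1,g^2,g^3$ be integer arrays indexed by $[\![0,n]\!]$ with entries in $[-M,M]$, where $n,M\ge1$. In $\mathcal O(n)$ operations one can build three profiles of total length $N=3(n+4)$, and a number $\zeta>0$ with $1/\zeta=\mathcal O(n^2M)$, that have the following property. Alter each observation by at most $\zeta$. Then any labelling with levels $\{-1,0,1\}$ that minimizes the squared error among those of count $n+3$ yields a minimizer of*

$$g^1_{i_1}+g^2_{i_2}+g^3_{i_3}\qquad\text{subject to}\qquad i_1+i_2+i_3=n .$$

*Proof.* We identify states with levels. Consider first the profile indexed by $-1,\dots,n+2$ with

$$y_{-1}=y_0=1,\qquad y_t=(-1)^t\ \ (1\le t\le n),\qquad y_{n+1}=y_{n+2}=0 .$$

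For $0\le i\le n$, let $x^{(i)}$ equal $y$ up to position $i$ and 0 afterwards. It has count $i+1$ and squared error $n-i$. We claim that for every other labelling the squared error plus the count is at least $n+2$.

To see this, charge one unit to each $t\in[\![1,n]\!]$ as follows.

- If $x_t\ne y_t$, take the unit from the error at $t$.
- If $x_t=y_t\ne x_{t-1}$, take it from the change-point between $t-1$ and $t$.
- If $x_t=y_t=x_{t-1}$, take it from the error at $t-1$, which equals 4.

Suppose that at most one unit remains. Any position with $x_t=-y_t\ne0$ would leave at least two units, so there is none. The first two states must be $(1,1)$ and the last two $(0,0)$, since any other choice leaves at least two units. A change into state 0 is never charged, so there is exactly one such change. Hence $x=x^{(i)}$ for some $i$, which proves the claim.

Take three copies of this profile, and call a labelling *canonical* if it has the form $(x^{(i_1)},x^{(i_2)},x^{(i_3)})$. Among the labellings of count $n+3$, the canonical ones are those with $i_1+i_2+i_3=n$. They all have the same error, and every other labelling of that count has an error larger by at least 1.

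Put $\omega=1/(24nM)$ and $\zeta=\omega/8N$. In the profile associated with an array $g$, replace $y_t$ for $1\le t\le n$ by

$$(-1)^t\big(1-\omega(g_t-g_{t-1})/2\big).$$

To compare labellings we may use the cost $\sum_t(x_t^2-2x_ty_t)$. The replacement changes the cost of $x^{(i)}$ by $\omega(g_i-g_0)$. It changes the cost of any labelling of the three profiles by at most $6n\omega M=1/4$. The further alteration changes any cost by at most $2N\zeta=\omega/4$.

An optimal labelling is therefore still canonical. Distinct values of $\omega(g^1_{i_1}+g^2_{i_2}+g^3_{i_3})$ differ by at least $\omega$, so an optimal labelling also minimizes this sum. ∎

With independent noise uniform on $[-\zeta,\zeta]$, these instances satisfy (H1)–(H3) with $\Gamma=\mathcal O(n^2M)$. Suppose that some exact algorithm were near-linear in the worst case, or had near-linear expected work with only a polylogarithmic dependence on $\Gamma$. For $M$ polynomial in $n$, it would solve the problem of Theorem 9 in expected time $\widetilde{\mathcal O}(n)$.

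That problem contains the test of whether $c_{i+j}\ge u_i+v_j$ for all $i+j\le n$: take $g^1=-u$, $g^2=-v$ and $g^3_l=c_{n-l}$. By [9, Theorem 7], an algorithm of time $T(n)$ for this test gives one of time $\widetilde{\mathcal O}(n\,T(\sqrt n))$ for min-plus convolution of polynomially bounded integers. We would thus obtain expected time $\widetilde{\mathcal O}(n^{3/2})$ for that problem. A truly subquadratic algorithm for it was found only recently, and its exponent is close to 2 [2].

### 4.3 Scope of the Result

Theorem 1 solves the problem for one penalty per run, with the levels given. It does not give the exact optimal costs for all $K$ in a single near-linear run, and we leave that question open. Its bound on the expected work also does not cover levels or wave effects fitted to the same observations, as in the DP-EM iterations of [15,16], because (H2) may then fail. The output remains exact in that case.

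In both situations an approximate guarantee is available without any assumption on the data. Run Algorithm 1 in every class with all positions free, and take the entrywise minimum of the root tables. By (G) and Theorem 6, this gives the optimal cost for every number of segments within an additive error $\varepsilon\le W$. The work is $\widetilde{\mathcal O}(P^3NW/\varepsilon)$ and the depth is polylogarithmic.
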